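# THE SHARP COMPLEXITY EXPONENT OF LINEAR-QUADRATIC ELLIPTIC CONTROL WITH MIXED CONTROL-STATE CONSTRAINTS ON SMOOTH DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total cost, discretization included, of solving a linear-quadratic elliptic control problem with pointwise mixed control-state constraints or control constraints. The domain $\Omega\subset\mathbb R^N$ and the coefficients are smooth, the Tikhonov and Lavrentiev parameters are fixed and positive, and operations are counted in the real number model. For data of class $C^k$ and every $\delta>0$, the optimal control is computed to accuracy $\varepsilon$ in $O(\varepsilon^{-N/k-\delta})$ operations. The same bound holds for every point of the central path with barrier parameter at most one. No deterministic algorithm based on point values attains an exponent below $N/k$, even if the constraint is inactive. For $C^\infty$ data, the exponent can be made arbitrarily small. Neither strict complementarity nor any property of the active set is assumed.

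**Key words.** optimal control, mixed control-state constraints, Lavrentiev regularization, central path, complexity, semialgebraic approximation

**AMS subject classifications.** 49M25, 65Y20, 90C51, 14P10

## 1. Introduction

Interior point methods for optimal control can be analyzed in function space, where their rates do not depend on a mesh. Weiser [22] proved linear convergence of a short-step method for ODE problems. Prüfert, Tröltzsch, and Weiser [16] obtained such a result for elliptic problems in which a state constraint $y\ge y_c$ is replaced by its Lavrentiev regularization $y+\lambda u\ge y_c$. Later work treats superlinear convergence [20] and pure state constraints [2, 12, 19].

These results count iterations, and each iteration has to be discretized. It is observed in [16] that the required accuracy forces mesh refinement along the central path. A bound of $O(\log(1/\varepsilon))$ steps therefore leaves open what an $\varepsilon$-accurate solution costs. Multigrid techniques [6, 13] reduce the work per unknown, but they inherit the order of the discretization.

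That order is limited by the constraint. Where the bound is met transversally, the optimal control has a kink, however smooth the data are. Elsewhere, the boundary of the active set may be singular. Second order is reached by the variational discretization of Hinze [10] and, under an assumption on the active set, by the postprocessing of Meyer and Rösch [14]. For mixed constraints, see [11]. Rösch and Wachsmuth [18] obtain orders up to four on locally refined meshes. Wachsmuth and Wurst [21] prove exponential convergence for planar boundary control with finitely many switching points. For distributed control in two or more dimensions and general active sets, all estimates known to us have a fixed order. They lead to a cost $\varepsilon^{-c}$ with $c>0$ even for $C^\infty$ data.

We show that this limitation does not belong to the problem. On smooth domains and for fixed $\lambda>0$, the complexity exponent for $C^k$ data is $N/k$ for every $k$ and every $N\ge2$. This is the exponent of the unconstrained problem. We refer to [23] for the complexity theory of linear equations. The upper bound follows from a stronger statement: if the data are piecewise polynomials on a mesh, the *undiscretized* problem is solved to any prescribed power of the mesh size in almost linear time.

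The proof has two main parts. First, we show that piecewise polynomials on semialgebraic partitions are almost closed under integration with respect to a variable. Any polynomial accuracy is reached while the number of pieces is raised only to a fixed power. Second, we split the optimality system into near and far interactions. The near part contracts by a power of the mesh size, so that a bounded number of nonlinear steps resolves it. The far part returns an ordinary piecewise polynomial, so that the partitions do not accumulate in the outer iteration.

Several tools are borrowed. Trading the degree against the number of semialgebraic pieces is a theme of Yomdin's work [24, 25]; see [3] for approximation of tame functions on polyhedral pieces. Locating roots by means of derivatives and Newton's method is classical, cf. [17]. We also use Levi's parametrix [15], the far-field compression of multipole methods and hierarchical matrices [7, 8], and a variable metric form of an inequality from He's projection and contraction method [9].

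Section 2 states the results. Section 3 develops the calculus of piecewise polynomials, and Section 4 applies it to the solution operator. The iteration is analyzed in Section 5, and the complexity bounds are proved in Section 6. Section 7 comments on $\lambda\downarrow0$.

The algorithm computes a point of the central path directly, without pathfollowing. Its constants grow very rapidly with the order, and it is not proposed for practical computation. Pure state constraints are not covered.

## 2. Problem setting

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. The state equation is

$$Ay:=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+c_0y=u\ \text{ in }\Omega,\qquad \partial_ny+\alpha y=0\ \text{ on }\Gamma,\tag{2.1}$$

where $\partial_n$ is the conormal derivative. All coefficients are $C^\infty$, and $(a_{ij})$ is symmetric and uniformly positive definite. The functions $c_0,\alpha\ge0$ do not both vanish identically. The solution operator $S:u\mapsto y$ is then self-adjoint and positive in $L^2(\Omega)$.

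**Notations.** We write $\|\cdot\|$ for the $L^2$ norm and the associated operator norm, $(\cdot,\cdot)$ for the inner product, and $\|\cdot\|_\infty$ for the $L^\infty$ norm. The symbol $1_Q$ denotes an indicator function or multiplication by it.

Fix $\nu,\lambda>0$. The constrained quantity is $v=\Lambda u$, where $\Lambda=S+\lambda I$ for mixed constraints and $\Lambda=\lambda I$ for control constraints. Given $y_d\in L^\infty(\Omega)$ and $\theta\in L^\infty(\Omega)^m$, we consider

$$\min_u\ \frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2+\int_\Omega\psi\big((\Lambda u)(x),\theta(x)\big)\,dx.\tag{2.2}$$

We assume that $\psi(\cdot,\theta)$ is proper, convex, and lower semicontinuous for every $\theta\in\mathbb R^m$, and that its proximal map

$$\pi(w,\theta)=\operatorname*{argmin}_{v\in\mathbb R}\Big\{\frac12(v-w)^2+\frac{\lambda^2}{\nu}\psi(v,\theta)\Big\}$$

is Lipschitz continuous and semialgebraic on $\mathbb R^{1+m}$. Semialgebraic means that the graph is described by finitely many polynomial sign conditions.

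The principal example is the problem of [16]. There $\psi=-\mu\ln(v-y_c)$ on the central path $\mu>0$, and $\psi$ is the indicator function of $v\ge y_c$ for $\mu=0$. Both cases are covered by

$$\theta=\big(y_c,\lambda\sqrt{\mu/\nu}\big),\qquad \pi(w,\theta)=\tfrac12\Big(w+\theta_1+\sqrt{(w-\theta_1)^2+4\theta_2^2}\Big).$$

Since $\mu$ is part of the data, our upper bounds are uniform in $\mu\in[0,1]$. Two-sided bounds give $\pi=\max\{\theta_1,\min\{\theta_2,w\}\}$, and an $L^1$ cost may be added to them.

Let $f(v)$ be the quadratic part of (2.2), written in terms of $v$. By the *solution* we mean the solution of

$$\eta=f'(v),\qquad -\eta(x)\in\partial\psi(v(x),\theta(x))\quad\text{a.e. in }\Omega,\tag{2.3}$$

together with $u=\Lambda^{-1}v$ and $y=Su$. The subdifferential in (2.3) has an everywhere defined resolvent in $L^2$, so it is maximal monotone. As $f'$ is Lipschitz and strongly monotone, (2.3) is uniquely solvable. By convexity, $u$ is the unique minimizer of (2.2) whenever $\psi(v,\theta)$ is integrable. Lemma 2.4 below shows that this holds in the examples. The function $\eta$ is the Lagrange multiplier.

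**Cells.** We write $\bar\Omega$ as a finite union of patches $F_i([0,1]^N)$ with disjoint interiors and smooth diffeomorphisms $F_i$. Such patches are obtained from a smooth triangulation by cutting each simplex into $N+1$ projective images of a cube. A *cell of width* $2^{-\ell}$ is the image of a dyadic cube of that side length. Points and polynomials are always given in the reference coordinates. Throughout, $n$ is a large power of two, and the *mesh* consists of the $O(n^N)$ cells of width $1/n$.

**Cost.** An arithmetic operation or comparison of real numbers, a memory access, and a point value of the data cost one unit each. The objects $\Omega,A,\alpha,\nu,\lambda,\psi$ are fixed, and an algorithm may contain finitely many constants that depend on them. The fixed smooth functions describing the problem (coefficients, patches, charts, and cutoffs) can be evaluated with their derivatives at unit cost. The same is assumed for elementary functions and the fundamental solution of $1-\Delta$ in $\mathbb R^N$. No solution of a boundary value problem is assumed to be known.

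Constants may depend on the fixed objects and on the parameters $\beta,\delta,D,L,k$ below. They never depend on $n$, $\varepsilon$, or the particular data.

**Theorem 2.1.** *Let $\beta,\delta,D,L>0$. There is a deterministic algorithm with the following property. If $y_d$ and $\theta$ are bounded by $L$ and are given as polynomials of degree at most $D$ on each mesh cell, it computes in $O(n^{N+\delta})$ operations piecewise polynomial functions $\tilde u,\tilde y,\tilde\eta$ with*

$$\|u-\tilde u\|+\|y-\tilde y\|+\|\eta-\tilde\eta\|=O(n^{-\beta}).$$

*Each of them can be evaluated at a point in $O(n^\delta)$ operations.*

**Theorem 2.2.** *Let $k\ge1$ be an integer and $\delta,L>0$.*

(i) *For all data with $\|y_d\|_{C^k(\bar\Omega)},\|\theta\|_{C^k(\bar\Omega)}\le L$, a deterministic algorithm computes $u,y,\eta$ with $L^2$ error at most $\varepsilon$, using $O(\varepsilon^{-N/k})$ point values of the data and $O(\varepsilon^{-N/k-\delta})$ operations.*

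(ii) *Afterwards, $u(x),y(x),\eta(x)$ are obtained at any $x\in\bar\Omega$ with error at most $\varepsilon$ in $O(\varepsilon^{-\delta})$ operations.*

(iii) *Consider the constraint $v\ge-1$, or no constraint. A deterministic algorithm that reads point values of $y_d$ and computes $u$ with $L^2$ error at most $\varepsilon$ whenever $\|y_d\|_{C^k}\le L$ needs at least $c\,\varepsilon^{-N/k}$ values in the worst case, for small $\varepsilon$.*

The proofs are completed in Section 6. We first transform (2.3) into a fixed point equation. Put $\xi=\lambda^2\eta/\nu$. Since $f'(v)=\Lambda^{-1}((S^2+\nu)u-Sy_d)$, we have

$$u=(S^2+\nu)^{-1}\Big(Sy_d+\frac\nu{\lambda^2}\Lambda\xi\Big),\qquad v=v_0+(I+K)\xi,$$

where

$$v_0=\Lambda S(S^2+\nu)^{-1}y_d,\qquad I+K=\frac\nu{\lambda^2}\Lambda^2(S^2+\nu)^{-1}\ \ge\ \frac{\nu}{\|S\|^2+\nu}\,I.\tag{2.4}$$

Let $\mathcal T$ be the real span of $S(S^2+\nu)^{-1}$ and $S^2(S^2+\nu)^{-1}$. Then $K\in\mathcal T$, and there are $T_0,\dots,T_4\in\mathcal T$ with

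$$v_0=T_0y_d,\qquad u=\lambda^{-1}\xi+T_1\xi+T_2y_d,\qquad y=T_3\xi+T_4y_d.\tag{2.5}$$

Condition (2.3) says that $v=\pi(v-\xi,\theta)$. With $\varphi(w,\theta)=\pi(w,\theta)-w$, it becomes

$$\xi=\varphi(v_0+K\xi,\theta).\tag{2.6}$$

The difference quotients of $\varphi(\cdot,\theta)$ lie in $[-1,0]$. Hence

$$|\varphi(w,\theta)-\varphi(w',\theta)|^2\le-\big(\varphi(w,\theta)-\varphi(w',\theta)\big)(w-w').\tag{2.7}$$

**Lemma 2.3.** *Every $T\in\mathcal T$ is self-adjoint and bounded from $L^p$ to $W^{2,p}$ for $2\le p<\infty$. If $g$ vanishes within distance $r\le\operatorname{diam}\Omega$ of $x\in\bar\Omega$, then*

$$|\partial^\gamma(Tg)(x)|\le C_\gamma\, r^{-N/2-|\gamma|}\|g\|\quad\text{for every multi-index }\gamma.\tag{2.8}$$

*Proof.* With the boundary condition of (2.1),

$$(A+i\nu^{-1/2})^{-1}=(\nu S-i\sqrt\nu S^2)(S^2+\nu)^{-1}.$$

Thus $Tg$ is a linear combination of the real and imaginary parts of the solution $z$ of $(A+i\nu^{-1/2})z=g$. The first assertion is elliptic $L^p$ regularity [1]. Within distance $r$ of $x$, the function $z$ satisfies the homogeneous equation and boundary condition. The local interior and boundary estimates of [1], scaled to radius $r$, and $\|z\|\le C\|g\|$ give (2.8). ∎

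**Lemma 2.4.** *If the data are bounded by $L$, then $u,y,\eta$ are bounded in $L^\infty$. They depend Lipschitz continuously on the data in the $L^\infty$ norm. If also $\|\theta\|_{C^1}\le L$, they are Lipschitz functions on $\bar\Omega$ with a uniform constant.*

*Proof.* Suppose that $e\in L^2$ satisfies

$$e=-d\,Ke+r,\qquad 0\le d(x)\le1,\quad r\in L^\infty.$$

For $\tilde e=e-r$ we have $\tilde e^2\le-\tilde e\,Ke$, and therefore $(\tilde e,(I+K)\tilde e)\le-(\tilde e,Kr)$. By (2.4), $\|e\|\le C\|r\|$. Using $|e|\le|Ke|+|r|$, finitely many applications of Lemma 2.3 and the Sobolev embedding give $\|e\|_\infty\le C\|r\|_\infty$.

This applies to $e=\xi$ with $r=\varphi(v_0,\theta)$. It also applies to the difference of two solutions, with $\|r\|_\infty$ bounded by a multiple of the difference of the data. Finally, $\mathcal T$ maps $L^\infty$ into $C^1(\bar\Omega)$. All assertions now follow from (2.5) and (2.6). ∎

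## 3. Integration of semialgebraic splines

In this section we introduce the functions on which the algorithm operates.

A *spline* on $\mathbb R^d$ consists of polynomials $q_1,\dots,q_M$, called its *walls*, and a table. The table assigns a polynomial $P_\sigma$ to each sign vector $\sigma(x)=(\operatorname{sign}q_i(x))_i\in\{-1,0,1\}^M$ that occurs on $\mathbb R^d$. The value of the spline is $P_{\sigma(x)}(x)$. No continuity is required. Its *degree* is the largest degree of the $q_i$ and $P_\sigma$.

A spline, considered on a given box, is *of type $\delta$* if it has $O(n^\delta)$ walls, degree $O(1)$, and a known bound $n^{O(1)}$ on that box. Powers such as $n^\delta$ are rounded down to powers of two. We use at most $3N+m+1$ variables.

The letter $\kappa\ge1$ denotes a generic exponent that **depends only on $N$ and $m$**. In particular, it does not depend on degrees, on $\beta$, or on $\delta$. The whole argument rests on this independence.

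We use two known facts.

**(F1)** A family of $M$ polynomials of degree at most $D$ in $d$ variables realizes $O(M^d)$ sign vectors. They can be listed in $O(M^{d+2})$ operations. The constants depend only on $d$ and $D$ [4, Chapters 7 and 13].

**(F2)** If a polynomial $a$ of degree at most $D$, $D\ge1$, satisfies $\max_{[0,1]^d}|a|\ge c>0$, then $\{x\in[0,1]^d:|a(x)|<\varepsilon\}$ has measure at most $C(c,d,D)\,\varepsilon^{1/D}$ [5].

**Lemma 3.1.** *On splines of type $\delta$, the following operations can be performed exactly in $O(n^{\kappa\delta})$ operations, with results of type $\kappa\delta$:*

(a) *a linear combination of $O(n^\delta)$ splines with coefficients bounded by $n^{O(1)}$;*

(b) *the product of two splines;*

(c) *a composition $G(g_1,\dots,g_r)$, where $(g_1,\dots,g_r)$ takes values in the box of $G$.*

*Proof.* Take the union of the walls of the arguments. For each sign vector $\sigma$ of this union, the arguments are known polynomials $P^1_\sigma,P^2_\sigma,\dots$. In case (c), add the walls $q(P^1_\sigma,\dots,P^r_\sigma)$ for all $\sigma$ and all walls $q$ of $G$. List the sign vectors of the resulting family by (F1), and fill the new table from the given ones. ∎

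A fixed smooth function is approximated uniformly within $O(n^{-\beta})$ by a spline of type $\delta$, at cost $O(n^{\kappa\delta})$. It suffices to interpolate with degree at least $\beta/\delta$ on a grid of width $n^{-\delta}$.

Integration does not preserve splines, since roots of the walls appear as limits of integration. The next lemma replaces these roots by a short list of polynomials in the coefficients. For $a\in\mathbb R^{D+1}$, let $p_a(t)=\sum_{j=0}^Da_jt^j$ and $|a|=\max_j|a_j|$.

**Lemma 3.2.** *Let $D\ge0$ and $\delta>0$. For $0<\varepsilon\le1/2$, one can construct in $O(\varepsilon^{-\delta})$ operations a list $\mathcal R$ of polynomials on $\mathbb R^{D+1}$ with the following property. If $\varepsilon\le|a|\le1$ and $t_*\in[0,1]$ is a root of $p_a$, then*

$$|r(a)-t_*|\le\varepsilon\quad\text{for some }r\in\mathcal R.$$

*The degrees in $\mathcal R$ are bounded in terms of $D$ and $\delta$.*

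*Proof.* A list for a smaller $\varepsilon$ also serves a larger one, so we may assume that $\varepsilon$ is small. We use induction on $D$. For $D=0$ there is no root. Let $D\ge1$ and $p=p_a$.

(i) *Roots of derivatives.* Since $p(t_*)=0$, some $|a_j|$ with $j\ge1$ is at least $\varepsilon/D$. The coefficient vector of $p'/D$ therefore has norm in $[\varepsilon^2,1]$. That of $p''/D^2$ has norm at most 1. We call $p''$ negligible if this norm is below $\varepsilon^2$.

Let $Z$ consist of $0$, $1$, the roots of $p'$ in $[0,1]$, and, unless $p''$ is negligible, the roots of $p''$ in $[0,1]$. Apply the induction hypothesis, with $\varepsilon^2$ and $\delta/4$, to the two coefficient vectors, and add the constants $0$ and $1$. This gives a list $\mathcal R'$ of $O(\varepsilon^{-\delta/2})$ polynomials in $a$ that approximates every point of $Z$ within $\varepsilon^2$.

Put $s=\operatorname{dist}(t_*,Z)$. If $s\le\varepsilon/2$, then $\mathcal R'$ suffices. Assume that $s>\varepsilon/2$.

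(ii) *Conditioning.* We claim that $|p'|\le C|p'(t_*)|$ on $I_*=[t_*-s,t_*+s]\subset[0,1]$. If $p''$ is negligible, this follows from $|p''|\le C\varepsilon^2$ on $[0,1]$ and $\max_{[0,1]}|p'|\ge c\varepsilon$. Otherwise $|p'|$ is monotone on $I_*$, so it is at most $|p'(t_*)|$ on one half of $I_*$. Equivalence of norms for polynomials extends this bound, up to a constant, to $I_*$.

Rescaling $I_*$ and using equivalence of norms again, we obtain

$$\max_{I_*}|p''|\le \frac Cs|p'(t_*)|,\qquad c\,\varepsilon^D\le|p'(t_*)|\le D^2.\tag{3.1}$$

For the lower bound we used $\max_{I_*}|p'|\ge cs^{D-1}\max_{[0,1]}|p'|$.

(iii) *A bounded number of simplified Newton steps.* Put $\vartheta=\varepsilon^{\delta/5}$. Let $\mathcal G$ be the set of numbers $\pm(1+\vartheta)^i$, $i\in\mathbb Z$, with modulus in $[\varepsilon^{D+1},\varepsilon^{-D-1}]$. It has $O(\vartheta^{-1}\log(1/\varepsilon))$ elements.

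Some $r\in\mathcal R'$ satisfies $s/2\le|r(a)-t_*|\le2s$. By (3.1), there are $g,h\in\mathcal G$ with

$$|r(a)+g-t_*|\le2\vartheta s,\qquad|1-hp'(t_*)|\le\vartheta.$$

The map $t\mapsto t-hp(t)$ fixes $t_*$. For $|t-t_*|\le2\vartheta s$, its derivative has modulus at most $C\vartheta\le\sqrt\vartheta$, again by (3.1). Starting at $r(a)+g$, we therefore come within $\varepsilon$ of $t_*$ after $\lceil10/\delta\rceil$ steps.

For fixed $(r,g,h)$, the last iterate is a polynomial in $a$ of bounded degree. Let $\mathcal R$ consist of $\mathcal R'$ and these polynomials for all triples. Its length is $|\mathcal R'|(1+|\mathcal G|^2)=O(\varepsilon^{-\delta})$, and each entry costs $O(1)$ operations. ∎

**Theorem 3.3.** *Let $g$ be a spline of type $\delta$ on $[0,1]^{d+1}$, $d\ge0$, and let $\beta>0$. In $O(n^{\kappa\delta})$ operations one can compute a spline $G$ of type $\kappa\delta$ with*

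$$\Big\|G-\int_0^1g(\cdot,t)\,dt\Big\|_{L^2([0,1]^d)}=O(n^{-\beta}).$$

*Proof.* Let $D\ge1$ bound the degree of $g$, and let $B=n^{O(1)}$ bound its modulus. Put $\varepsilon=n^{-\beta'}$, with $\beta'$ to be chosen. Lemma 3.2 with exponent $\delta/\beta'$ gives a list $\mathcal R$ of length $O(n^\delta)$.

(i) *Exceptional lines.* Discard walls that vanish identically. Scale each other wall so that the moduli of its coefficients sum to one, and write it as $q_i(x,t)=p_{a_i(x)}(t)$. Then $|a_i(x)|\le1$ on $[0,1]^d$, and one component of $a_i$ has maximum modulus at least $c$. By (F2), the set

$$E=\{x\in[0,1]^d:|a_i(x)|<\varepsilon\text{ for some }i\}$$

has measure $O(n^\delta\varepsilon^{1/D})$. For $d=0$ it is empty.

(ii) *Construction.* Define

$$U(x)=(0,1)\setminus\bigcup_{i}\bigcup_{r\in\mathcal R}\big[r(a_i(x))-\varepsilon,\ r(a_i(x))+\varepsilon\big].$$

Its components are intervals $(b(x),b'(x))$, where $b,b'$ belong to the list $\mathcal L$ of the $O(n^{2\delta})$ polynomials $0$, $1$, and $r\circ a_i\pm\varepsilon$. For each component, let $\sigma$ be the sign vector of the walls at its midpoint. Set

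$$G_0(x)=\sum_{\text{components}}\int_{b(x)}^{b'(x)}P_\sigma(x,t)\,dt.$$

The pairs $(b,b')$ and vectors $\sigma$ in this sum are determined by the signs of the polynomials

$$b(x)-b'(x),\qquad q_i\big(x,\tfrac12(b(x)+b'(x))\big),\qquad b,b'\in\mathcal L.$$

There are $O(n^{5\delta})$ of these. For fixed signs, $G_0$ is a polynomial of bounded degree. Hence $G_0$ is a spline, and (F1) yields its table in $O(n^{\kappa\delta})$ operations. Let $G$ be its truncation to $[-B,B]$, computed by Lemma 3.1(c).

(iii) *Error.* If $x\notin E$, no wall vanishes on $\{x\}\times U(x)$. Thus $G(x)=\int_{U(x)}g(x,t)\,dt$, and the error is $O(Bn^{2\delta}\varepsilon)$. On $E$ the error is at most $2B$. A sufficiently large $\beta'$ gives the assertion. This choice affects the degrees but not $\kappa$. ∎

The same list of polynomials handles the nonlinearity.

**Lemma 3.4.** *Let $g_0,\dots,g_m$ be splines of type $\delta$ on $[0,1]^N$, and let $\beta>0$. In $O(n^{\kappa\delta})$ operations one can compute a spline of type $\kappa\delta$ that approximates $\varphi(g_0,\dots,g_m)$ uniformly within $O(n^{-\beta})$.*

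*Proof.* By Lemma 3.1(c), it suffices to approximate $\varphi$ on $[-B,B]^{m+1}$, where $1\le B=n^{O(1)}$. Put $\varepsilon=n^{-\beta}$.

The graph of $\varphi$ is semialgebraic and has empty interior. It therefore lies in the zero set of a fixed nonzero polynomial $p(w,t)=\sum_ja_j(w)t^j$, of degree $D$ say. Choose $a_j\not\equiv0$ and a monomial $w^\gamma$ of highest total degree in it. The finite difference of $a_j$ of order $\gamma$ and step $\varepsilon$ equals $\varepsilon^{|\gamma|}$ times a nonzero constant. Consequently, for every $w$, one of the points

$$w'=w+\varepsilon i,\qquad i\in\{0,\dots,D\}^{m+1},$$

satisfies $|a_j(w')|\ge c\varepsilon^D$.

The number $\varphi(w')=\varphi(w)+O(\varepsilon)$ is a root of $p(w',\cdot)$ in $[-CB,CB]$. Map this interval to $[0,1]$ and divide the polynomial by a suitable power of $n$. Its coefficient vector then has norm between $n^{-O(1)}$ and $1$. Apply Lemma 3.2 to all shifts $i$, with a sufficiently high accuracy and a correspondingly small exponent. We obtain $O(n^\delta)$ polynomials $r$ of bounded degree such that, for each $w$ in the box, one of them satisfies $|r(w)-\varphi(w)|\le C\varepsilon$.

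By the Tarski–Seidenberg theorem [4], the relation $|t-\varphi(w)|\le e$ is a fixed Boolean combination of polynomial sign conditions in $(w,t,e)$. Selecting the first $r$ that passes this test, and zero if there is none, defines a spline with $O(n^\delta)$ walls. Its table is computed by (F1). ∎

## 4. Approximation of the solution operator

A spline on $\Omega$, or on a product of copies of $\Omega$, consists of one spline for each patch or product of patches. To integrate over $\Omega$, we multiply by a spline approximation of the Jacobian and apply Theorem 3.3 $N$ times.

We say that a bounded operator $T$ on $L^2(\Omega)$ *has spline kernels* if the following holds for all $\beta,\delta>0$. In $O(n^\delta)$ operations, one can compute a spline of type $\delta$ on $\Omega\times\Omega$ whose integral operator $\tilde T$ satisfies $\|T-\tilde T\|=O(n^{-\beta})$. Since $\delta$ is arbitrary, it is enough to achieve cost and type $\kappa\delta$ in place of $\delta$. The aim of this section is to establish this property for $\mathcal T$.

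**Lemma 4.1.** *Linear combinations, adjoints, and products of operators with spline kernels have spline kernels. If $T$ is such an operator and $g,h$ are splines of type $\delta$ on $\Omega$, then $Tg$ and $(g,h)$ can be computed with error $O(n^{-\beta})$ in $O(n^{\kappa\delta})$ operations, for every $\beta$. The approximation of $Tg$ has type $\kappa\delta$.*

*Proof.* All these operations reduce to Lemma 3.1 and Theorem 3.3. For a product, first replace the factors by $\tilde T_1,\tilde T_2$, and then approximate $\int_\Omega\tilde T_1(x,z)\tilde T_2(z,s)\,dz$. The $L^2$ error of this kernel bounds the error in operator norm. ∎

Let $\Pi_H$ be the orthogonal projection onto the functions that are constant on the cells of width $H$.

**Lemma 4.2.** *Suppose that $T$ has spline kernels, $I+T$ is invertible, and $\|(I-\Pi_H)T\|\le CH^{1/2}$. Then $(I+T)^{-1}-I$ has spline kernels.*

*Proof.* Take $H=n^{-\delta}$, $\Pi=\Pi_H$, and $E=T-\Pi T$. For large $n$, the operator $W=(I+\Pi T)^{-1}=(I+T-E)^{-1}$ is uniformly bounded. So is its restriction $X=(I+\Pi T\Pi)^{-1}$ to the range of $\Pi$. We have

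$$W=I-\Pi X\Pi T,\qquad(I+T)^{-1}=\sum_{j\ge0}(-WE)^jW.$$

Truncation after $\lceil2\beta/\delta\rceil$ terms causes an error $O(n^{-\beta})$.

Insert the expressions for $W$ and $E$, and multiply out. Apart from one identity, we obtain a bounded number of terms of the forms $\pm T^a$ with $a\ge1$, and $\pm T^a\Pi Y\Pi T^b$ with $a,b\ge0$. Here $Y$ is a product of a bounded number of factors $X$ and $\Pi T^j\Pi$.

Let $\chi_i$ be the $O(n^{N\delta})$ normalized indicator functions of the cells. A term of the second form has the kernel

$$\sum_{i,j}Y_{ij}\,(T^a\chi_i)(x)\,\big((T^*)^b\chi_j\big)(s).\tag{4.1}$$

Every positive power of $T$ has spline kernels. By Lemma 4.1, each function in (4.1) and each entry of $\Pi T^j\Pi$ is therefore computed to any polynomial accuracy in $O(n^{\kappa\delta})$ operations, with $\kappa$ independent of the power. The matrix operations and the summation of (4.1) also cost $O(n^{\kappa\delta})$.

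All matrices, including $X$, are bounded in the spectral norm, and all functions are bounded in $L^2$. Errors are thus amplified by at most a fixed power of $n$, which we compensate by the choice of accuracy. ∎

**Theorem 4.3.** *The operator $S$ and all operators in $\mathcal T$ have spline kernels.*

*Proof.* We construct a parametrix, approximate it, and remove its remainder by Lemma 4.2.

(i) *Parametrix.* Cover $\bar\Omega$ by finitely many charts. In a boundary chart, let $\Omega$ correspond to $x_N>0$, and let $\partial_N$ be the inward conormal field on $\Gamma$. Then $A$ has principal part $-\sum b_{ij}\partial_i\partial_j$, where $b_{iN}=0$ on $x_N=0$ for $i<N$. The boundary condition reads $\partial_Ny=\alpha(x')y$. Write $x^*=(x',-x_N)$ and $\omega(x)=\exp(\alpha(x')x_N)$.

Let $\chi$ be the member of a smooth partition of unity that belongs to the chart. Let $\tilde\chi$ be a cutoff in the chart that is even in $x_N$ and equals one near $\operatorname{supp}\chi$. For $t\ge1$, denote by $G(s,\cdot)$ the decaying fundamental solution of $t-\sum b_{ij}(s)\partial_i\partial_j$. Consider the kernel

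$$\tilde\chi(x)\,\omega(x)\,\big[G(s,x-s)+G(s,x^*-s)\big]\,\frac{\chi(s)}{\omega(s)}$$

with respect to the Lebesgue measure of the chart. In an interior chart, omit $\omega$ and the reflected term. Let $P$ be the sum of these integral operators.

For $g\in C_c^\infty(\Omega)$, the function $Pg$ is smooth. It satisfies the boundary condition, because each boundary contribution is $\omega$ times an even function. The differentiation formula for volume potentials [15] gives

$$(A+t)Pg=g+Rg.\tag{4.2}$$

The kernels of $P$ and $R$ are finite sums of terms

$$e(x,s)\,\partial_z^\gamma G(s,z),\qquad z=x-s\ \text{ or }\ z=x^*-s,\qquad|\gamma|\le2.\tag{4.3}$$

The factors $e$ are smooth, supported in the charts, and independent of $t$, since $tG=\sum b_{ij}(s)\partial_i\partial_jG$ for $z\ne0$.

Moreover, $|e|\le C|z|$ if $|\gamma|=2$. For the direct term, $e$ contains a factor $b_{ij}(s)-b_{ij}(x)$. For the reflected term, the signs of $b_{iN}(x)$, $i<N$, are reversed in this factor. These entries are $O(x_N)$, and $|x^*-s|\ge\max\{|x-s|,x_N\}$.

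(ii) *Remainder.* Scaling the fundamental solution of $1-\Delta$ gives

$$|G|\le C|z|^{1-N}e^{-c\sqrt t|z|},\qquad|\partial_z^\gamma G|\le C_\gamma|z|^{2-N-|\gamma|}e^{-c\sqrt t|z|}\quad(|\gamma|\ge1).$$

Derivatives with respect to $s$ obey the same bounds. Each term (4.3) is therefore bounded by $C|x-s|^{1-N}e^{-c\sqrt t|x-s|}$. By Schur's test, $P$ is bounded and $\|R\|\le Ct^{-1/2}$. Fix $t$ with $\|R\|\le1/2$. Then (4.2) and density imply

$$S_t:=(A+t)^{-1}=P(I+R)^{-1}.\tag{4.4}$$

The $x$-gradient of the kernel of $R$ is $O(|x-s|^{-N})$. Hence the kernel of $(I-\Pi_H)R$ is $O(H|x-s|^{-N})$ for $|x-s|\ge CH$. The remaining region contributes $O(H)$ to both integrals in Schur's test. It follows that

$$\|(I-\Pi_H)R\|\le CH\log(2/H).\tag{4.5}$$

(iii) *Spline kernels for $P$ and $R$.* Put $\rho=n^{-\beta}$. Multiply $\partial_z^\gamma G$ by a smooth cutoff that vanishes for $|z|\le\rho$ and equals one for $|z|\ge2\rho$. This changes the operator (4.3) by $O(\rho)$. The resulting function satisfies

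$$|\partial_s^{\gamma'}\partial_z^{\gamma''}G_\rho|\le C_{\gamma',\gamma''}\,\rho^{-N}(|z|+\rho)^{-|\gamma''|}.$$

Extend the $b_{ij}$ smoothly and elliptically to a box. Use cubes of side $n^{-\delta}$ in $s$, and dyadically graded cubes of side comparable to $n^{-\delta}(|z|+\rho)$ in $z$. There are $O(n^{2N\delta}\log n)$ product boxes. Interpolation of degree $p$ on them has error $O(\rho^{-N}n^{-p\delta})$, which is $O(n^{-\beta})$ for a fixed large $p$.

The functions $e$, $s$, and $z$ are smooth in the patch coordinates, where we extend $s$ and $z$ smoothly beyond the support of $e$. They have uniform spline approximations of any polynomial accuracy. The Lipschitz constant of $G_\rho$ is $O(\rho^{-N-1})$. Composition and multiplication by Lemma 3.1 now show that $P$ and $R$ have spline kernels.

(iv) *Inversion.* By (4.4), (4.5), and Lemmas 4.1 and 4.2, $S_t$ has spline kernels. The operators $-tS_t$ and $S^2/\nu$ map $L^2$ into $H^1$. By Poincaré's inequality on the cells, they satisfy the approximation condition of Lemma 4.2. Both $I-tS_t$ and $I+S^2/\nu$ are positive definite. The assertion follows successively from

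$$S=(I-tS_t)^{-1}S_t,\qquad(S^2+\nu)^{-1}=\nu^{-1}(I+S^2/\nu)^{-1}.\qquad∎$$

## 5. Convergence of a near-field iteration

Each operation of Section 3 multiplies the type by $\kappa$. We can therefore afford only a bounded number of nested operations, whereas a linearly convergent iteration needs about $\log n$ steps. In this section we remove that obstruction.

A *mesh spline of type $\delta$* is a function $\sum_Q1_Qg_Q$, with one spline $g_Q$ of type $\delta$ for each mesh cell $Q$ and uniform constants. The $g_Q$ are stored separately. For $q=n^\delta$ and an integer $p\ge(\beta+2)/\delta$, let

$$V=\{g:\ g\text{ is a polynomial of degree}<p\text{ on each cell of width }1/(nq)\}.$$

By an inverse estimate, every $g\in V$ with $\|g\|=O(n)$ is a mesh spline of type $\delta$.

Choose $\varrho\ge\operatorname{diam}\Omega$ so that cells of width $H$ have diameter at most $\varrho H$. Two cells of width $H$ are *neighbors*, $Q\sim Q'$, if the images of their centers are at most $4\varrho H$ apart. Each cell has boundedly many neighbors. Parents of neighbors are neighbors, and all cells of width one are neighbors.

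A *far pair* consists of two cells of equal width $H\ge1/n$ that are not neighbors but whose parents are. Their distance is at least $2\varrho H$. The far pairs and the neighboring mesh cells partition $\Omega\times\Omega$ up to a null set. They can be listed recursively in $O(n^N)$ operations. For $T\in\mathcal T$, we obtain the splitting into self-adjoint operators

$$T=T_{\rm near}+T_{\rm far},\qquad T_{\rm near}=\sum_{\text{mesh cells }Q\sim Q'}1_QT1_{Q'},\qquad T_{\rm far}=\sum_{\text{far pairs}}1_QT1_{Q'}.$$

**Algorithm 5.1.**

Choose $0<\tau\le(\|I+K\|+2)^{-1}$, independent of $n$. Set $l=\lceil2\beta\rceil+2$ and $z^0=0$.

For $j=0,1,\dots$

1. Starting from $\zeta=0$, repeat $\ \zeta\leftarrow\varphi(v_0+z^j+K_{\rm near}\zeta,\theta)\ $ exactly $l$ times. Call the result $\zeta^j$.
2. Compute an approximation $w^j\in V$ of $K_{\rm far}\zeta^j$.
3. Set $z^{j+1}=(1-\tau)z^j+\tau w^j$.

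All evaluations, including that of $v_0$, are carried out on mesh splines with $L^2$ error $O(n^{-\beta})$.

Only $z^j\in V$ passes from one outer step to the next. The semialgebraic partitions are rebuilt each time.

**Theorem 5.2.** *Let the data be as in Theorem 2.1, and let $\beta>0$. There is an exponent $\kappa_\beta$, independent of $\delta$, with the following property. For every $\delta>0$, Algorithm 5.1 reaches*

$$\|\zeta^j-\xi\|=O(n^{-\beta})$$

*after $O(\log n)$ outer steps and $O(n^{N+\kappa_\beta\delta})$ operations. The result is a mesh spline of type $\kappa_\beta\delta$.*

The proof needs three lemmas, on the near part, the far part, and the exact outer step.

**Lemma 5.3.** *For $T\in\mathcal T$ we have $\|T_{\rm near}\|\le Cn^{-1/2}$. If $g$ is a mesh spline of type $\delta'$, then $T_{\rm near}g$ can be approximated within $O(n^{-\beta})$ by a mesh spline of type $\kappa\delta'$, in $O(n^{N+\kappa\delta'})$ operations.*

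*Proof.* Hölder's inequality and the embedding $H^1\subset L^{2N/(N-1)}$ give

$$\|1_QT\|\le C|Q|^{1/(2N)}\le Cn^{-1/2}.$$

Each block row and block column of $T_{\rm near}$ has boundedly many nonzero blocks, which proves the norm bound. On $Q$, the function $T_{\rm near}g$ equals $T$ applied to the spline $\sum_{Q'\sim Q}1_{Q'}g_{Q'}$. Apply Theorem 4.3 and Lemma 4.1 for each $Q$, with accuracy $n^{-\beta-N}$. ∎

**Lemma 5.4.** *Let $T\in\mathcal T$, and let $g$ be a mesh spline of type $\delta'\ge\delta$ with $\|g\|\le n$. An element of $V$ within $O(n^{-\beta})$ of $T_{\rm far}g$ can be computed in $O(n^{N+\kappa\delta'})$ operations.*

Notice that $V$ depends neither on $\delta'$ nor on the degree of $g$.

*Proof.* For a cell $Q$ of width $H$, let $\Pi_Q$ be the orthogonal projection onto the functions supported in $Q$ that are polynomials of degree less than $p$ on its subcells of width $H/q$.

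Let $(Q,Q')$ be a far pair and $h\in L^2$. By (2.8), the derivatives of order $p$ of $T1_{Q'}h$ are bounded on $Q$ by $CH^{-N/2-p}\|h\|$. Taylor's theorem gives

$$\|(1_Q-\Pi_Q)T1_{Q'}\|\le Cq^{-p}.$$

Exchanging the cells and taking adjoints yields the same estimate on the right. We sum over the $O(\log n)$ widths, using that each cell belongs to boundedly many far pairs, and find

$$\Big\|T_{\rm far}-\sum_{\text{far pairs}}\Pi_QT\Pi_{Q'}\Big\|\le Cq^{-p}\log n=O(n^{-\beta-1}).\tag{5.1}$$

The range of the sum lies in $V$.

To apply the sum, use normalized local monomials on the subcells as bases. Their Gram matrices have blocks of bounded size and bounded condition number. There are $O(n^N)$ far pairs, each with $O(q^{2N})$ matrix entries. Each entry costs $O(n^{\kappa\delta})$ operations by Lemma 4.1.

The moments of $g$ are sums of contributions from mesh cells. Each mesh cell has $O(\log n)$ ancestors with $O(q^N)$ basis functions each, and each contribution costs $O(n^{\kappa\delta'})$ operations. Multiplying by the matrices and restricting the resulting polynomials to the mesh cells costs $O(n^Nq^{2N}\log n)$. Errors in the entries and moments are amplified by at most a fixed power of $n$, and we choose their accuracy accordingly. ∎

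From now on, let $n$ be so large that $\|K_{\rm near}\|\le1/2$. For $z\in L^2$, the equation

$$\zeta=\varphi(v_0+z+K_{\rm near}\zeta,\theta)\tag{5.2}$$

has a unique solution $\zeta=\Phi(z)$ by the contraction principle. The map $\Phi$ has Lipschitz constant at most 2, and $\|\Phi(0)\|=O(1)$. By (2.6), $\xi=\Phi(K_{\rm far}\xi)$.

Put $M=I+K$, $M_0=I+K_{\rm near}$, and $\|e\|_*^2=(e,(M+M_0)e)$. This norm is equivalent to $\|\cdot\|$, uniformly in $n$.

**Lemma 5.5.** *There is $\rho<1$, independent of $n$ and the data, such that*

$$\|(1-\tau)g+\tau\Phi(K_{\rm far}g)-\xi\|_*\le\rho\,\|g-\xi\|_*\qquad\text{for all }g\in L^2.$$

*Proof.* Let $e=g-\xi$ and $d=\Phi(K_{\rm far}g)-g$. Applying (2.7) to the two instances of (5.2) gives

$$\|e+d\|^2\le-\big(e+d,\ K_{\rm far}e+K_{\rm near}(e+d)\big).$$

This is equivalent to $(e+d,Me+M_0d)\le0$, that is,

$$(d,(M+M_0)e)\le-(e,Me)-(d,M_0d).$$

The choice of $\tau$ ensures $\tau(M+M_0)\le I\le2M_0$. Hence

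$$\|e+\tau d\|_*^2\le\|e\|_*^2-2\tau(e,Me)-2\tau(d,M_0d)+\tau^2\|d\|_*^2\le\|e\|_*^2-2\tau(e,Me).$$

The assertion follows from (2.4). ∎

*Proof of Theorem 5.2.* We set up all subroutines for the a priori bounds $\|z^j\|,\|\zeta^j\|\le n$, which are verified below.

(i) *Inner iteration.* The map in (5.2) has Lipschitz constant at most $Cn^{-1/2}$, and $\|\Phi(z^j)\|=O(n)$. Including the evaluation errors, we get

$$\|\zeta^j-\Phi(z^j)\|\le C n^{1-l/2}+O(n^{-\beta})=O(n^{-\beta}).$$

(ii) *Outer iteration.* For the analysis only, define $\xi^0=0$ and $\xi^{j+1}=(1-\tau)\xi^j+\tau\zeta^j$. Then

$$z^{j+1}-K_{\rm far}\xi^{j+1}=(1-\tau)(z^j-K_{\rm far}\xi^j)+\tau(w^j-K_{\rm far}\zeta^j).$$

Thus $\|z^j-K_{\rm far}\xi^j\|=O(n^{-\beta})$, and by (i),

$$\|\zeta^j-\Phi(K_{\rm far}\xi^j)\|=O(n^{-\beta}),$$

both uniformly in $j$. Lemma 5.5 gives $\|\xi^{j+1}-\xi\|_*\le\rho\|\xi^j-\xi\|_*+O(n^{-\beta})$. Since $\|\xi\|=O(1)$ by Lemma 2.4, we conclude that

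$$\|\xi^j-\xi\|+\|\zeta^j-\xi\|\le C(\rho^j+n^{-\beta}).$$

In particular, $\zeta^j$ and then $z^{j+1}$ have norm $O(1)$. For large $n$, the a priori bounds therefore persist by induction. The required accuracy is reached after $O(\log n)$ steps.

(iii) *Cost.* Lemmas 5.3 and 5.4 provide $v_0=T_0y_d$ with type $\kappa\delta$. Every outer step starts with $z^j\in V$, which has type $\delta$. By Lemmas 3.1, 3.4, and 5.3, one inner step multiplies the type by at most $\kappa$. Hence $\zeta^j$ has type $\kappa^{l+1}\delta$. Its degree and all constants are bounded independently of $j$, because the same $l$ operations are applied each time to inputs with the same bounds.

Together with Lemma 5.4, one outer step costs $O(n^{N+\kappa^{l+2}\delta})$ operations. We may take $\kappa_\beta=\kappa^{l+2}+1$. This is independent of $\delta$, since $l$ depends only on $\beta$. ∎

## 6. Complexity of the control problem

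We now prove the results of Section 2.

*Proof of Theorem 2.1.* Apply Theorem 5.2 with a parameter $\delta_0$ in place of $\delta$. Compute $\eta=\nu\xi/\lambda^2$, and obtain $u$ and $y$ from (2.5) by Lemmas 5.3 and 5.4. The errors are $O(n^{-\beta})$, and the cost is $O(n^{N+\kappa\kappa_\beta\delta_0})$.

A point evaluation requires locating the mesh cell, evaluating its walls, and consulting its table. This costs $O(n^{\kappa\kappa_\beta\delta_0})$ operations. Since $\kappa\kappa_\beta$ does not depend on $\delta_0$, we may choose $\delta_0=\delta/(\kappa\kappa_\beta)$. ∎

*Proof of Theorem 2.2.* (i) *Upper bound.* On each mesh cell, replace the data by their tensor product Lagrange interpolants of degree $k-1$. This uses $O(n^N)$ values and causes a uniform error $O(n^{-k})$. By Lemma 2.4, the solution $(u',y',\eta')$ for the interpolated data differs from $(u,y,\eta)$ by $O(n^{-k})$ in $L^\infty$. Apply Theorem 2.1 with $\beta=k(1+N/2)$, and choose $n$ comparable to $\varepsilon^{-1/k}$ with a sufficiently large constant.

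(ii) *Point values.* Let $Q$ be a cell of width $n^{-k}$ that contains $x$. Since $u$ is Lipschitz,

$$\Big|u(x)-\frac1{|Q|}\int_Q\tilde u\Big|\le Cn^{-k}+\|u-u'\|_\infty+|Q|^{-1/2}\|u'-\tilde u\|=O(n^{-k}).$$

The cell $Q$ lies in a single mesh cell. If $\delta_0$ above is small enough, Lemma 4.1 gives the average to this accuracy in $O(n^\delta)$ operations. The same argument applies to $y$ and $\eta$.

(iii) *Lower bound.* We use the standard bump construction, cf. [23]. For $y_d=0$ the optimal control is zero. Suppose that the algorithm reads $M$ values on this input.

Fix a closed cube in $\Omega$ and a large constant $q_0$. Divide the cube into $q^N\ge2M$ equal subcubes, where $q_0\le q\le C(M+1)^{1/N}$. At least half of them contain no sample point in their interior. Place a nonnegative smooth bump of height $cq^{-k}$ in each of these. The sum $b$ satisfies

$$\|b\|_{C^k}\le L,\qquad\int_\Omega b\ge c\,q^{-k}.$$

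The algorithm returns the same result for $y_d=b$ as for $y_d=0$.

For $y_d=b$, the unconstrained minimizer $v_0=T_0b$ satisfies $\|v_0\|_\infty<1$ if $q_0$ is large. The constraint is therefore inactive, and $(S^2+\nu)u=Sb$. Choose $\chi\in C_c^\infty(\Omega)$ equal to one on the fixed cube. Testing with $A\chi$ gives

$$\int_\Omega b=(u,S\chi+\nu A\chi)\le C\|u\|.$$

Consequently $2\varepsilon\ge\|u\|\ge cq^{-k}$, and $M+1\ge c\,\varepsilon^{-N/k}$. ∎

**Corollary 6.1.** *Let $y_d,y_c\in C^\infty(\bar\Omega)$ and $\delta>0$. In the setting of Section 2, the optimal control for the constraint $y+\lambda u\ge y_c$, and any point of its central path with $0<\mu\le1$, can be computed with $L^2$ error $\varepsilon$ in $O(\varepsilon^{-\delta})$ operations. The constant depends on finitely many derivatives of the data and is independent of $\mu$.*

*Proof.* Apply Theorem 2.2(i) with $k\ge2N/\delta$ and with $\delta/2$ in place of $\delta$. ∎

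## 7. Remarks on the limit $\lambda\downarrow0$

The regularization enters the proof through (2.4). For $\lambda>0$, the inverse Hessian is a positive multiple of the identity plus a smoothing operator. This is why the problem on a small cell is a strong contraction, whatever the active set looks like there. In [16], the same decomposition is the source of the $L^\infty$ estimates along the central path.

Our constants are not uniform as $\lambda\downarrow0$. For $\lambda=0$, the identity term disappears and the multiplier is in general a measure. The local problem is then a fourth-order obstacle problem, which does not become a contraction on small cells. Theorem 2.2 gives no bound in that case. We do not know whether pure state constraints with smooth data admit a cost $O(\varepsilon^{-\delta})$ for every $\delta>0$.

## REFERENCES

[1] S. Agmon, A. Douglis, and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.*, 12:623–727, 1959.

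[2] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[3] G. Bareilles, J. Aspman, J. Němeček, and J. Mareček. Piecewise polynomial regression of tame functions via integer programming. arXiv:2311.13544, 2023.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, Berlin, second edition, 2006.

[5] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345–356, 1973.

[6] A. Drăgănescu and C. Petra. Multigrid preconditioning of linear systems for interior point methods applied to a class of box-constrained optimal control problems. *SIAM J. Numer. Anal.*, 50:328–353, 2012.

[7] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73:325–348, 1987.

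[8] W. Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. *Computing*, 62:89–108, 1999.

[9] B. He. A projection and contraction method for a class of linear complementarity problems and its application in convex quadratic programming. *Appl. Math. Optim.*, 25:247–262, 1992.

[10] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[11] M. Hinze and C. Meyer. Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. *Comput. Optim. Appl.*, 46:487–510, 2010.

[12] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

[13] S. Loisel. Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS. arXiv:2306.10183, 2023.

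[14] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

[15] C. Miranda. *Partial Differential Equations of Elliptic Type*. Springer, Berlin, second edition, 1970.

[16] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

[17] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, 3:90–113, 1987.

[18] A. Rösch and G. Wachsmuth. Mass lumping for the optimal control of elliptic partial differential equations. *SIAM J. Numer. Anal.*, 55:1412–1436, 2017.

[19] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

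[20] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[21] D. Wachsmuth and J.-E. Wurst. Exponential convergence of $hp$-finite element discretization of optimal boundary control problems with elliptic partial differential equations. *SIAM J. Control Optim.*, 54:2526–2552, 2016.

[22] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.

[23] A. G. Werschulz. *The Computational Complexity of Differential and Integral Equations*. Oxford University Press, New York, 1991.

[24] Y. Yomdin. Semialgebraic complexity of functions. *J. Complexity*, 21:111–148, 2005.

[25] Y. Yomdin. Smooth parametrizations in dynamics, analysis, diophantine and computational geometry. arXiv:1406.1719, 2014.
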